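# Binary Tree Inequalities for Arbitrary Start-up Costs and Minimum Up- and Downtimes

Claude

*Autonomous unpublished manuscript*

Preprint, January 2027

**Abstract.** Brandenberg, Huber and Silbernagl described the convex hull of the epigraph of the summed start-up costs of a single unit by one inequality per binary tree. They assume a concave start-up cost function and no minimum up- or downtime. We remove the concavity assumption: for every start-up cost function, each binary tree induces a facet, and there are no other non-trivial facets. The description extends to minimum downtimes for all cost functions. It extends to minimum uptimes if the costs are subadditive or if start-up indicators are among the variables. In each case we select exactly one tree per facet, and for concave costs we separate in linear time.

## 1 Introduction

The cost of starting a thermal unit depends on how long the unit has been offline. Mixed Integer formulations of the Unit Commitment problem commonly express this by a step function with hot, warm and cold starts, and they also impose minimum up- and downtimes. The best relaxation available for a single unit is the convex hull of the epigraph of its summed start-up costs.

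For constant start-up costs, the polyhedral effect of minimum up- and downtimes is known, both in the state variables (Lee et al., 2004) and with start-up indicators (Rajan and Takriti, 2005). The recent studies of Tian et al. (2026) and Elgersma et al. (2026) also use constant start-up costs. For costs depending on the offline time, Queyranne and Wolsey (2017) give tight path formulations with interval-dependent start-up variables. Further extended models are due to Silbernagl (2016) and Knueven et al. (2020). To our knowledge, the only complete description of the facets in the state variables and one cost variable is that of Brandenberg et al. (2017). Their *binary tree inequalities* (BTIs) are indexed by the binary trees on the $T$ periods. They require a concave cost function, can be invalid for step functions, and do not account for minimum up- or downtimes.

Our main result is that the correspondence between facets and binary trees does not depend on concavity. We define *generalized binary tree inequalities* (GBTIs), whose coefficients are differences of optimal values of assignment problems, and prove the following.

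- In the setting of Brandenberg et al., but for **every** start-up cost function, each binary tree induces a facet. These facets and the bounds $0\le v_t\le1$ describe the convex hull (Corollary 9).
- The description extends to every minimum downtime. It also extends to every minimum uptime if the cost function is subadditive, which includes all concave functions. With start-up indicators, it holds for all cost functions and all minimum up- and downtimes (Theorem 8).
- In all these cases the non-trivial facets are in bijection with an explicit class of trees (Theorem 10).
- For concave costs, separation takes time $O(T)$ for all minimum up- and downtimes (Theorem 15).

The tools come from the transportation problem. Indexing its dual vertices by degree sequences is due to Balinski and Russakoff (1984) and Balinski (1985), and for general bipartite graphs to Postnikov (2009, Section 12). Expressing dual vertices by assignment values is the tropical Cramer rule (Richter-Gebert et al., 2005). The link between Catalan numbers and root polytopes goes back to Gelfand et al. (1997). We prove the versions we need. The contribution here is to show that the dual vertices are in bijection with the facets of the start-up cost epigraph, including under minimum up- and downtimes.

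## 2 Preliminaries

We write $[p..q]=\{p,\dots,q\}$, $[T]=[1..T]$ and $x^+=\max\{x,0\}$. There are $T\ge2$ periods of lengths $L_1,\dots,L_T>0$, and the unit has been offline for a time $\mathrm{PDT}\ge0$ before period 1. The start-up cost function $\mathrm{CU}:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ satisfies $\mathrm{CU}(0)=0$ and is otherwise arbitrary.

A schedule is a vector $v\in\{0,1\}^T$, where $v_t=1$ means that the unit is online. We always put $v_0=v_{T+1}=1$. For $0\le s<t\le T+1$, let $L(s,t)=\sum_{s<k<t}L_k$ and
$$
c_{st}=\begin{cases}\mathrm{CU}(L(0,t)+\mathrm{PDT})&\text{if } s=0,\ t\le T,\\ \mathrm{CU}(L(s,t))&\text{if } s\ge1,\ t\le T,\\ 0&\text{if } t=T+1.\end{cases}
$$
The pair $(s,t)$ is a *step* of $v$ if $v_s=v_t=1$ and $v_k=0$ for $s<k<t$. The summed start-up costs are
$$
\mathrm{DCU}(v)=\sum_{(s,t)\text{ step of }v}c_{st}.
$$

Let $\mathrm{UT},\mathrm{DT}\ge0$ be the minimum up- and downtime. A *run* is a maximal interval of $[T]$ on which $v$ is constant. A schedule is *feasible* if each run containing neither $1$ nor $T$ lasts at least $\mathrm{UT}$ when online and at least $\mathrm{DT}$ when offline. Runs cut off by the horizon are thus unrestricted, as in Lee et al. (2004). The setting of Brandenberg et al. is $\mathrm{UT}=\mathrm{DT}=0$.

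Define the start-up indicators by $y^+(v)_t=(v_t-v_{t-1})^+$ for $t\in[2..T]$. We study
$$
\begin{aligned}
P&=\operatorname{conv}\{(v,cu): v\text{ feasible},\ cu\ge \mathrm{DCU}(v)\},\\
P^\circ&=\operatorname{conv}\{(v,y^+(v),cu): v\text{ feasible},\ cu\ge \mathrm{DCU}(v)\}.
\end{aligned}
$$
A facet is *non-trivial* if its inequality involves $cu$.

For $t\in[2..T]$ let
$$
W^U_t=\{t\}\cup\{k\in[2..t-1]:L_k+\dots+L_{t-1}<\mathrm{UT}\},
$$
and define $W^D_t$ in the same way with $\mathrm{DT}$. We abbreviate the shutdown indicators by $z_t=y_t-v_t+v_{t-1}$. Let $Q\subseteq\mathbb R^{2T-1}$ consist of the pairs $(v,y)$ satisfying the inequalities of Rajan and Takriti,
$$
y_t,z_t\ge0,\qquad \sum_{k\in W^U_t}y_k\le v_t,\qquad \sum_{k\in W^D_t}z_k\le 1-v_t\qquad(t\in[2..T]).\tag{1}
$$
Feasible schedules satisfy (1), because a start-up in $W_t^U$ keeps the unit online through period $t$, and likewise for shutdowns. The system implies $0\le v_t\le1$ for $t\ge2$. It also implies $z_2\le v_1$ and $y_2\le1-v_1$, so $0\le v_1\le 1$.

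Let $V=\{v:(v,y^+(v))\in Q\}$. This set is given by
$$
\sum_{k\in W^U_t}(v_k-v_{k-1})^+\le v_t,\qquad \sum_{k\in W^D_t}(v_{k-1}-v_k)^+\le1-v_t\qquad(t\in[2..T]).\tag{2}
$$
Expanding the positive parts turns (2) into a linear system, equivalent to that of Lee et al. For $\mathrm{UT}=\mathrm{DT}=0$ we have $V=[0,1]^T$.

Our results on $P^\circ$ need no hypothesis. The description of $P$ assumes
$$
\mathrm{UT}=0,\qquad\text{or}\qquad \mathrm{CU}(L+L')\le \mathrm{CU}(L)+\mathrm{CU}(L')\ \text{ for all }L,L'\ge0.\tag{A}
$$
The second alternative holds for concave functions, and for increasing step functions in which a cold start costs at most twice as much as a hot start. Proposition 11 shows that (A) cannot be omitted.

The argument is organized as follows:

- Section 3 expresses the lower boundaries of $P$ and $P^\circ$ by transportation problems.
- Section 4 encodes binary trees by integer vectors.
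- Section 5 assigns a dual vertex to each admissible tree and shows that it gives a facet.
- Section 6 proves that these facets suffice and removes repetitions.
- Sections 7 and 8 treat concave costs and separation.

## 3 Transportation Plans

We use two bipartite graphs with *rows* $s\in[0..T]$ and *columns* $t\in[T+1]$, identified with their edge sets:
$$
\begin{aligned}
E^\circ&=\{(s,t): s<t,\text{ and } s=0\text{ or }t=T+1\text{ or }(t\ge s+2\text{ and }L(s,t)\ge \mathrm{DT})\},\\
E&=E^\circ\cup\{(t-1,t):t\in[2..T]\}.
\end{aligned}
$$
The edges of $E\setminus E^\circ$ are called *diagonal* and have cost 0. Both graphs are connected. The only edge at column 1 is $(0,1)$, and the only edge at row $T$ is $(T,T+1)$. Moreover,
$$
(s,t)\in E^\circ,\quad s'\le s,\quad t'\ge t\quad\Longrightarrow\quad(s',t')\in E^\circ.\tag{3}
$$
We will use repeatedly that a vector supported on a forest is determined by its row and column sums, as one sees by removing leaves.

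A *plan for $v$* is a vector $x\in\mathbb R_{\ge0}^E$ with row sums $v_s$ and column sums $v_t$. A *plan for $(v,y)$* is a vector $x\in\mathbb R^{E^\circ}_{\ge0}$ with row sums $z_{s+1}$ and column sums $y_t$, where
$$
z_1=1,\qquad y_1=v_1,\qquad z_{T+1}=v_T,\qquad y_{T+1}=1.
$$
With these conventions, $y_t-z_t=v_t-v_{t-1}$ for all $t\in[T+1]$. The steps of a feasible schedule $v$ form a plan for $v$, and its non-diagonal steps form a plan for $(v,y^+(v))$. Both plans cost $\mathrm{DCU}(v)$.

The first lemma is a variant of the path and matching models cited in the introduction.

**Lemma 1.** *Every $(v,y)\in Q$ has a plan, and*
$$
P^\circ=\{(v,y,cu):(v,y)\in Q,\ cu\ge c^\top x\text{ for some plan $x$ for }(v,y)\}.
$$

*Proof.* By (3), the neighborhoods of the columns in $E^\circ$ are growing initial segments of the rows. For $t\in[2..T]$, a row $s<t$ is non-adjacent to column $t$ exactly if $s+1\in W^D_t$. Setting $W^D_1=W^D_{T+1}=\emptyset$, we obtain for each column $t$
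$$
\sum_{s:(s,t)\in E^\circ}z_{s+1}-\sum_{k\le t}y_k=1-v_t-\sum_{k\in W_t^D}z_k\ \ge0,\tag{4}
$$
with equality for $t=T+1$. Hence serving the columns in increasing order produces a plan.

The right-hand set in the lemma is convex and contains the points generating $P^\circ$, so it contains $P^\circ$.

Conversely, let $x$ be a plan for $(v,y)\in Q$. For $t\ge s+2$, regard $x_{st}$ as the weight of the offline run $[s+1..t-1]$. For $k\in[2..T]$, the runs beginning in $k$ have total weight $z_k$, and those ending in $k-1$ have total weight $y_k$. The runs beginning in period 1 have total weight $1-v_1$.

System (1) is invariant under exchanging $(v,y,z,\mathrm{UT},\mathrm{DT})$ with $(1-v,z,y,\mathrm{DT},\mathrm{UT})$. The first paragraph therefore also yields weights on the permitted online runs, with the corresponding totals $y_k$, $z_k$ and $v_1$.

Represent each run $[p..q]$ by an arc from the node ($p$, state of the run) to the node ($q+1$, opposite state). The weights form a unit flow in an acyclic network, from the nodes of period 1 to those of period $T+1$. Its path decomposition writes $(v,y)$ as a convex combination of feasible schedules with their indicators. The average cost of these schedules is
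$$
c_{01}v_1+\sum_{t\ge s+2}c_{st}x_{st}=c^\top x.\qquad\blacksquare
$$

If $\mathrm{CU}$ is subadditive, then for $k\in[2..T]$ and $(s,k),(k-1,t)\in E^\circ$ we have
$$
(s,t)\in E^\circ\qquad\text{and}\qquad c_{st}\le c_{sk}+c_{k-1,t}.\tag{5}
$$
The first part is (3). The second follows from $L(s,t)=L(s,k)+L(k-1,t)$ if $t\le T$, and from $c_{sk}\ge0$ if $t=T+1$.

**Lemma 2.** *Every $v\in V$ has a plan. If (A) holds, then*
$$
P=\{(v,cu):v\in V,\ cu\ge c^\top x\text{ for some plan $x$ for }v\}.
$$

*Proof.* A plan for $(v,y^+(v))$ extends to a plan for $v$ by $x_{k-1,k}=\min\{v_{k-1},v_k\}$ for $k\in[2..T]$. The inclusion "$\subseteq$" follows from convexity.

For the converse, first let $\mathrm{UT}=0$. Read the edges of $E$ as arcs on the node set $[0..T+1]$. A plan for $v$ is then a unit flow from $0$ to $T+1$ with throughput $v_t$ at node $t$. Every path is a feasible schedule, so a path decomposition proves the claim.

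Now let $\mathrm{CU}$ be subadditive. Among the cheapest plans for $v\in V$, choose $x$ with the largest sum of diagonal entries. Suppose $x_{k-1,k}<\min\{v_{k-1},v_k\}$ for some $k\in[2..T]$. Then $x$ is positive on some edges $(s,k),(k-1,t)\in E^\circ$. By (5), moving a small amount from these two edges to $(k-1,k)$ and $(s,t)$ does not increase the cost. This contradicts the choice of $x$. Hence the restriction of $x$ to $E^\circ$ is a plan for $(v,y^+(v))\in Q$, and Lemma 1 applies. ∎

## 4 Signatures of Binary Trees

Let $\mathcal B$ be the set of binary trees with $T$ nodes, labeled $1,\dots,T$ from left to right. Its cardinality is the Catalan number $C_T$. If $l(t)$ and $r(t)$ are the sizes of the left and right subtrees of node $t$, put
$$
\lambda(t)=t-l(t)-1,\qquad\rho(t)=t+r(t)+1.
$$
The subtree rooted at $t$ consists of the nodes strictly between $\lambda(t)$ and $\rho(t)$. The *signature* of $B\in\mathcal B$ is the vector $d^B$ with
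$$
d^B_s=|\{t\in[T]:\lambda(t)=s\}|\qquad(s\in[0..T]).
$$
This is a form of the classical Łukasiewicz encoding.

**Lemma 3.** *The map $B\mapsto d^B$ is a bijection from $\mathcal B$ to the non-negative integer vectors $(d_0,\dots,d_T)$ with*
$$
d_0+\dots+d_T=T,\qquad d_0+\dots+d_{k-1}\ge k\quad(k\in[T]).\tag{6}
$$

*Proof.* We use induction on the number of nodes, starting from the empty tree with signature $(0)$. Suppose $B$ has root $m$ and subtrees $B'$ and $B''$. Then $d^B$ arises by increasing the first entry of $d^{B'}$ by one and appending $d^{B''}$. So (6) holds, and $m$ is the least $k\ge1$ with $d^B_0+\dots+d^B_{k-1}=k$.

Conversely, let $d$ satisfy (6). A least $m\geq 1$ with $d_0+\dots+d_{m-1}=m$ exists, since $m=T$ has this property. The vectors $(d_0-1,d_1,\dots,d_{m-1})$ and $(d_m,\dots,d_T)$ satisfy (6) for $m-1$ and $T-m$ nodes. They therefore determine the two subtrees. ∎

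## 5 The Generalized Binary Tree Inequalities

Throughout, $G$ is one of the graphs $E$ and $E^\circ$. In the following definition, pairs outside $G$ have cost $+\infty$.

**Definition 4.** For $B\in\mathcal B$ and each column $k$, let
$$
M(k)=\min\Big\{\sum_{t\in[T]}c_{\lambda(t),\pi(t)}\ :\ \pi:[T]\to[T+1]\setminus\{k\}\text{ bijective}\Big\}.
$$
The tree $B$ is *$G$-admissible* if all $M(k)$ are finite. In that case put
$$
N(s)=\min_{k}\big(c_{sk}+M(k)\big),\qquad a^B_s=N(s)-M(T+1),\qquad b^B_t=M(T+1)-M(t).
$$
For $G=E$, the *generalized binary tree inequality* of $B$ is
$$
cu\ \ge\ \sum_{s=0}^Ta^B_sv_s+\sum_{t=1}^{T+1}b^B_tv_t\ =\ N(0)-M(T+1)+\sum_{t\in[T]}\big(N(t)-M(t)\big)v_t.\tag{7}
$$
For $G=E^\circ$, it is
$$
cu\ \ge\ \sum_{s=0}^Ta^B_sz_{s+1}+\sum_{t=1}^{T+1}b^B_ty_t.\tag{8}
$$

Admissibility does not depend on the costs. If $\mathrm{DT}=0$, every tree is $E$-admissible, because the increasing bijection satisfies $\pi(t)\ge t>\lambda(t)$.

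For an example, take three periods of length 1, $\mathrm{PDT}=\mathrm{UT}=\mathrm{DT}=0$, and the non-concave costs $\mathrm{CU}(1)=1$, $\mathrm{CU}(2)=3$. The five trees give:

| $(d_0,d_1,d_2,d_3)$ | $M(1),\dots,M(4)$ | GBTI |
|---|---|---|
| $(3,0,0,0)$ | $4,3,1,4$ | $cu\ge-2v_1-2v_2+3v_3$ |
| $(2,1,0,0)$ | $2,1,0,2$ | $cu\ge-v_1-v_2+2v_3$ |
| $(2,0,1,0)$ | $1,0,1,1$ | $cu\ge-v_1+v_2$ |
| $(1,2,0,0)$ | $1,1,0,1$ | $cu\ge-v_2+v_3$ |
| $(1,1,1,0)$ | $0,0,0,0$ | $cu\ge0$ |

The original BTI of the first tree is $cu\ge-v_1-2v_2+3v_3$. It cuts off the schedule $(1,0,1)$, whose cost is 1.

To analyze the GBTIs, consider the dual transportation polyhedron
$$
D_G=\{(a,b):a_s+b_t\le c_{st}\text{ for }(s,t)\in G,\ b_{T+1}=0\}.
$$
The edges with $a_s+b_t=c_{st}$ form the *tight graph* of $(a,b)$. Since $G$ is connected, $D_G$ contains no line. A point of $D_G$ is a vertex exactly if its tight graph contains a spanning tree of $G$. Such a spanning tree has $2T+1$ edges. The next two lemmas adapt the signature method to $G$.

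**Lemma 5.** *Let $(a,b)$ be a vertex of $D_G$ and let $F$ be a spanning tree of its tight graph. Then the numbers $d_s=\deg_F(s)-1$, taken over the rows, form the signature of a $G$-admissible tree $B$, and $(a,b)=(a^B,b^B)$.*

*Proof.* Root $F$ at a column $k$. Each row $s$ then has $d_s$ children, and each column other than $k$ is the child of exactly one row. In particular $\sum_sd_s=T$. For $k=T+1$, the parents of the columns $1,\dots,j$ lie among the rows $0,\dots,j-1$, for every $j\in[T]$. So (6) holds, and $d=d^B$ for some $B\in\mathcal B$.

Now let $k$ be arbitrary. Every bijection in the definition of $M(k)$ costs at least
$$
\sum_sd_sa_s+\sum_{t\ne k}b_t.
$$
The parent relation provides a bijection that uses only tight edges and so attains this bound. Hence $M(k)$ is finite and $M(k)+b_k$ does not depend on $k$. This gives $b=b^B$. Every row has a tight edge, so $a_s=\min_k(c_{sk}-b_k)=a_s^B$. ∎

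**Lemma 6.** *If $B$ is $G$-admissible, then $(a^B,b^B)$ is a vertex of $D_G$. Its tight graph contains a spanning tree with row degrees $d^B_s+1$.*

*Proof.* Consider the transportation problem on $G$ with row sums $d^B_s+1/(T+1)$ and all column sums equal to 1. It is feasible: for each row $s$, choose an edge $(s,k)$, add it to an assignment attaining $M(k)$, and average the resulting $T+1$ vectors.

The support $F$ of an optimal basic solution is a forest. In each component, the row sums add up to the number of columns, which is an integer. So a component contains either all rows or none. Every column is joined to a row, and thus $F$ is a spanning tree.

Each edge carries at most 1, so $\deg_F(s)\ge d_s^B+1$ for each row $s$. Both sides add up to $2T+1$, which forces equality. An optimal dual solution is tight on $F$. It is therefore a vertex, and it equals $(a^B,b^B)$ by Lemmas 3 and 5. ∎

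The vertices of $D_G$ are thus exactly the points $(a^B,b^B)$. In (7), only the sums $a_t+b_t$ appear, so a dual vertex might conceivably give a redundant inequality. We show that this never happens.

**Theorem 7.** *Every inequality (8) induces a facet of $P^\circ$. Under (A), every inequality (7) induces a facet of $P$. In both cases, different vertices of $D_G$ induce different facets.*

*Proof.* Let $(a,b)$ be a vertex with tight graph $H$, and let $F\subseteq H$ be a spanning tree. At a feasible schedule with $cu=\mathrm{DCU}(v)$, the slack of the inequality is the sum of $c_{st}-a_s-b_t$ over the steps of $v$ that lie in $G$. So the inequality is valid, and it is tight exactly if all these steps lie in $H$.

*The polyhedron $P$ for $\mathrm{UT}=0$.* Read $F$ as a set of arcs on $[0..T+1]$. Every node other than $T+1$ has an outgoing arc, and every node other than $0$ has an incoming arc. As arcs lead forward in time, every arc of $F$ lies on a path from $0$ to $T+1$ within $F$. Averaging such paths gives a unit flow that is positive on all of $F$.

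Unit flows on $F$ have $2T+1$ variables and are subject to $T+1$ equations. They therefore form a polytope of dimension at least $T$. The map from such a flow to its throughputs $v$ is injective, because $F$ is a tree in the bipartite graph and $v$ prescribes all row and column sums. By path decomposition, the tight schedules affinely span $\mathbb R^T$. Hence $P$ is full-dimensional and (7) induces a facet.

In the same way, every arc of $H$ lies on a path from $0$ to $T+1$ within $H$. So $H$ is the set of steps of the tight schedules. The facet thus determines $H$, and $H$ determines $(a,b)$.

*The polyhedron $P$ for subadditive costs.* Let $P_0$ be the polyhedron with the same data except $\mathrm{UT}=0$. By Lemma 2, $P$ arises from $P_0$ by adding the uptime inequalities in (2). These are strict at $v=(1,\dots,1)$, so $P$ and $P_0$ coincide near that schedule. It suffices to show that every facet (7) of $P_0$ is tight there.

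The edges $(0,1)$ and $(T,T+1)$ belong to every spanning tree and are tight. Suppose a diagonal edge $(k-1,k)$ is not tight. Then column $k$ and row $k-1$ have tight edges $(s,k),(k-1,t)\in E^\circ$, and
$$
c_{sk}+c_{k-1,t}=(a_s+b_t)+(a_{k-1}+b_k)<c_{st}.
$$
This contradicts (5).

*The polyhedron $P^\circ$.* The plan of the schedule $(1,\dots,1)$ consists of $(0,1)$ and $(T,T+1)$, which lie in $F$. For any other edge $(s,t)\in E^\circ$, let $w^{st}$ be the schedule that is offline exactly in $[s+1..t-1]$. It is feasible. Its plan contains $(s,t)$ and otherwise at most the two edges just named, so its slack is $c_{st}-a_s-b_t$. In particular, the facet claimed here determines $H$ and hence $(a,b)$.

The schedule $(1,\dots,1)$ and the $2T-1$ schedules $w^{st}$ with $(s,t)\in F$ are tight, and their plans are affinely independent. A plan on $F$ is determined by $(v,y)$. We thus have $2T$ affinely independent points $(v,y)\in\mathbb R^{2T-1}$ at which (8) is tight. ∎

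## 6 Sufficiency of the GBTIs

Linear programming duality now completes the description.

**Theorem 8.** *For every start-up cost function and all minimum up- and downtimes,*
$$
P^\circ=\{(v,y,cu):(v,y)\in Q,\ \text{(8) holds for all $E^\circ$-admissible }B\in\mathcal B\}.
$$
*If (A) holds, then*
$$
P=\{(v,cu):v\in V,\ \text{(7) holds for all $E$-admissible }B\in\mathcal B\}.
$$

*Proof.* By Lemmas 1 and 2, a point over $Q$, respectively $V$, belongs to the polyhedron exactly if $cu$ is at least the optimal value of a feasible transportation problem on $G$. The row and column sums have the same total, so the dual may be normalized by $b_{T+1}=0$. The optimal value is then the maximum of the dual objective over the vertices of $D_G$. By Lemmas 5 and 6, these vertices are the points $(a^B,b^B)$. The dual objective at such a point is the right-hand side of (8), respectively (7). ∎

The case $\mathrm{UT}=\mathrm{DT}=0$ is the description of Brandenberg et al., now without concavity or monotonicity.

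**Corollary 9.** *For every start-up cost function, the convex hull of the epigraph of $\mathrm{DCU}$ on $\{0,1\}^T$ is described by $0\le v_t\le1$ and one facet-inducing inequality (7) for each binary tree on $T$ nodes. In particular, it has at most $C_T+2T$ facets.*

A minimum downtime reduces the number of trees. Suppose all periods have length 1 and $\mathrm{DT}\in[T]$. The neighborhoods of the rows in $E^\circ$ are nested and all contain $T+1$. By Hall's theorem, $B$ is $E^\circ$-admissible exactly if
$$
d^B_s+\dots+d^B_T\le(T-\mathrm{DT}-s)^+\qquad(s\in[T]).
$$
By Lemma 3 there are $C_{T-\mathrm{DT}}$ such trees. The number of $E$-admissible trees lies between $C_{T-\mathrm{DT}}$ and $C_T$.

Several trees may induce the same facet. To select one of them, call an admissible tree $B$ *reduced* if, for every row $s$, the sum $\sum_{s'\ge s}(d^B_{s'}+1)$ equals the largest size of a forest of tight edges of $(a^B,b^B)$ in the rows $s,\dots,T$.

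**Theorem 10.** *In both parts of Theorem 8, the reduced trees are in bijection with the non-trivial facets. All admissible trees induce different facets if and only if the tight graph of every vertex of $D_G$ is a tree.*

*Proof.* By Theorems 7 and 8, the non-trivial facets correspond bijectively to the vertices of $D_G$. Fix a vertex. Scan its tight edges in the order of rows $T,T-1,\dots,0$, and keep each edge that closes no cycle. The result is a spanning tree containing a largest forest in the rows $s,\dots,T$ for every $s$. By Lemma 5 it yields a reduced tree for this vertex. The equations defining reducedness determine the signature, so there is no second one.

If the tight graph is a tree, then by Lemma 6 it determines the signature of every $B$ that induces the vertex. If it contains a cycle, delete one edge $e$ of the cycle and extend the rest to a spanning tree of the tight graph. Inserting $e$ in place of a cycle edge from another row gives a spanning tree with different row degrees. By Lemma 5, two different trees induce the vertex. ∎

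The condition holds whenever no cycle of $G$ has alternating cost sum zero. It also holds for strictly concave costs (Corollary 13).

We end this section by showing that (A) is needed. For integer costs, all GBTIs have integer coefficients.

**Proposition 11.** *For every integer $\mathrm{UT}=m\ge2$ there is an instance with a non-decreasing, $\{0,1\}$-valued cost function in which $P$ cannot be described by inequalities in $v$ alone together with finitely many inequalities $cu\ge\alpha_0+\alpha^\top v$ with $\alpha\in\mathbb Z^T$.*

*Proof.* Take $T=m+2$ periods of length 1 and $\mathrm{PDT}=\mathrm{DT}=0$. Let $\mathrm{CU}(L)$ be 0 for $L\le1$ and 1 otherwise. A feasible schedule with $v_T=1$ has at most one offline run. If it has $n$ offline periods, its cost is at least $(n-1)/m$, with equality for $n=1$ and $n=m+1$. Thus
$$
cu\ge1-\tfrac1m(v_1+\dots+v_{m+1})
$$
is valid on the face $v_T=1$ and is tight at $m+2$ affinely independent schedules. The lower boundary of this face therefore has partial derivatives $-1/m$ on a relatively open set. ∎

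## 7 Concave Start-up Costs

For concave costs, dual vertices can be found without solving assignment problems. Note that a non-negative concave function on $\mathbb R_{\ge0}$ is non-decreasing, and is strictly increasing if it is strictly concave.

Two edges $(s,t),(s',t')\in G$ *cross* if $s<s'$, $t<t'$ and $(s',t)\in G$. In that case $s<s'<t<t'$, and $(s,t')\in G$ by (3). For concave costs,
$$
c_{st'}+c_{s't}\le c_{st}+c_{s't'}.\tag{9}
$$
Indeed, with $p=L(s',t)$ and suitable $\alpha,\beta>0$, inequality (9) reads
$$
\mathrm{CU}(p+\alpha+\beta)+\mathrm{CU}(p)\le \mathrm{CU}(p+\alpha)+\mathrm{CU}(p+\beta)
$$
if $t'\le T$, and $\mathrm{CU}(p)\le \mathrm{CU}(p+\alpha)$ if $t'=T+1$. It is strict for strictly concave costs. The following lemma uses the greedy argument of Hoffman (1963).

**Lemma 12.** *Every non-crossing subset of $G$ is a forest. If $\mathrm{CU}$ is concave, every non-crossing spanning tree of $G$ lies in the tight graph of a vertex of $D_G$.*

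*Proof.* Let $x\ge0$ have non-crossing support, and call $t-s$ the length of the edge $(s,t)$. For $(s,t)\in G$, subtract from the sums of row $s$ and of column $t$ their entries on shorter edges. Then $x_{st}$ equals the smaller remainder. Otherwise both the row and the column would contain a longer edge with a positive entry, and these two edges would cross. By induction on the length, $x$ is the only non-negative vector with non-crossing support and these row and column sums. A cycle in a non-crossing set would give two such vectors, which proves the first claim.

Let $F$ be a non-crossing spanning tree. Consider the transportation problem whose row and column sums are those of the incidence vector of $F$. Among its optimal solutions, choose one that maximizes $\sum(t-s)^2x_{st}$. Moving an amount $\varepsilon$ from two crossing edges to $(s,t')$ and $(s',t)$ would not increase the cost, by (9). It would raise the secondary objective by $2\varepsilon(s'-s)(t'-t)$. So the chosen solution is non-crossing and equals the incidence vector of $F$. An optimal dual solution is then tight on $F$. ∎

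**Corollary 13.** *If $\mathrm{CU}$ is strictly concave, then for all minimum up- and downtimes the non-trivial facets of $P$ and of $P^\circ$ are in bijection with the $E$-admissible and the $E^\circ$-admissible trees, respectively.*

*Proof.* Two crossing tight edges would give
$$
c_{st}+c_{s't'}=(a_s+b_{t'})+(a_{s'}+b_t)\le c_{st'}+c_{s't},
$$
contrary to the strict form of (9). So every tight graph is a forest, and Theorem 10 applies. ∎

We can also recover the original BTIs. Let $\mathrm{CU}$ be concave and $\mathrm{DT}=0$. For $B\in\mathcal B$, take the edge $(0,T+1)$ and the edges $(\lambda(t),t)$ and $(t,\rho(t))$ for $t\in[T]$. These $2T+1$ edges arise by recursively splitting $(\lambda(t),\rho(t))$ at $t$, so they do not cross. They form a spanning tree of $E$ with row degrees $d^B_s+1$. By Lemmas 12 and 5 they are tight for $(a^B,b^B)$, which gives
$$
a^B_0=0,\qquad a^B_t+b^B_t=c_{\lambda(t),t}+c_{t,\rho(t)}-c_{\lambda(t),\rho(t)}.
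$$
These are the coefficients of Brandenberg et al.

## 8 Separation

We count arithmetic operations and assume that $\mathrm{CU}$ can be evaluated in constant time. The sets $W_t^U$ and $W_t^D$ are intervals with non-decreasing endpoints. Prefix sums therefore test (1) and (2) in time $O(T)$. If (2) fails, keeping only its positive terms gives a violated linear inequality. It remains to separate the GBTIs at points over $Q$ or $V$.

**Proposition 14.** *For every cost function, a GBTI with the largest right-hand side at such a point can be found in time $O(T^3\log T)$.*

*Proof.* The algorithm of Orlin (1993) solves an uncapacitated minimum cost flow problem with $n$ nodes and $m$ arcs, and its dual, in time $O(n\log n\,(m+n\log n))$. Apply it to the transportation problem on $G$.

An optimal plan uses only tight edges, so each component of the tight graph has equal row and column totals. Adding a constant to the $a_s$ of a component and subtracting it from its $b_t$ thus preserves the objective. While the tight graph is disconnected, a suitable constant keeps feasibility and makes an edge to another component tight. After at most $2T+1$ such shifts, each taking time $O(T^2)$, normalization gives an optimal vertex of $D_G$. ∎

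For concave costs a single pass suffices. Give each row and column a *residual*, initially its prescribed sum. To *eliminate* a row or column along an edge means to put its residual on that edge, subtract this amount from the residual of the other endpoint, add the edge to $F$, and remove the row or column.

**Algorithm 1 (SeparateGBTI).** The input is a point with $v\in V$ if $G=E$, or with $(v,y)\in Q$ if $G=E^\circ$. Start with $F=\emptyset$ and an empty stack.

1. If $G=E$, then for each diagonal edge eliminate along it an endpoint of smallest residual.
2. For each remaining column $t$, in increasing order:
   - Push, in increasing order, all remaining rows $s$ with $(s,t)\in E^\circ$ that have not been pushed before.
   - While column $t$ remains, let $s$ be the top row. If $s\neq0$ and its residual is at most that of column $t$, eliminate row $s$ along $(s,t)$ and pop it. Otherwise eliminate column $t$ along $(s,t)$.
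3. Solve $a_s+b_t=c_{st}$ for $(s,t)\in F$ with $b_{T+1}=0$. Return (7) or (8) with these coefficients if it is violated, and report membership otherwise.

**Theorem 15.** *For concave start-up costs and arbitrary minimum up- and downtimes, the separation problems for $P$ and $P^\circ$ can be solved in time $O(T)$. Any inequality returned by Algorithm 1 is a most violated GBTI.*

*Proof.* We first show that the algorithm constructs a plan. If $G=E$, the residuals after Step 1 are the row and column sums for $(v,y^+(v))\in Q$. So in both cases Step 2 starts with residuals satisfying (4).

By the comparison rule, only the residual of row 0 could become negative. When a column $t$ is eliminated along $(0,t)$, all its other neighbors in $E^\circ$ are exhausted and, in Step 2, have served only columns up to $t$. The new residual of row 0 is therefore the non-negative quantity (4). When column $T+1$ is reached, its residual is the total residual of the remaining rows. Hence all rows except 0 are eliminated, and row 0 ends with residual zero.

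Each eliminated row or column is joined to one that is still present at that moment. So $F$ is a spanning tree.

Suppose $(s,t),(s',t')\in F$ cross, with $s<s'$. Neither edge is diagonal, so row $s'$ and column $t$ both survive Step 1. The edge $(s',t)$ is then not diagonal and belongs to $E^\circ$. Row $s'$ is still present at the later column $t'$, so it lies above $s$ on the stack throughout the treatment of column $t$. The edge $(s,t)$ could not have been chosen, a contradiction.

By Lemma 12, Step 3 computes a vertex of $D_G$, and by Lemma 5 it gives a GBTI. The constructed plan uses only tight edges, so this vertex maximizes the dual objective. Concave costs satisfy (A), and correctness follows from Theorem 8.

Each row is pushed at most once, and each row or column is eliminated at most once. By (3), a single advancing pointer finds the rows to be pushed. Step 3 is a traversal of $F$, with the values $L(s,t)$ taken from prefix sums. ∎

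For step functions, one can avoid separation at linear cost in size. The construction uses the block decomposition known from sliding-window minima (van Herk, 1992).

**Proposition 16.** *Suppose $\mathbb R_{\ge0}$ splits into $K$ intervals on each of which $\mathrm{CU}$ is affine. Then, for all minimum up- and downtimes, $P$ and $P^\circ$ have extended formulations with $O(KT)$ variables and constraints.*

*Proof.* Since $P$ is a projection of $P^\circ$, by Lemma 1 it suffices to replace $E^\circ$ by an acyclic network with $O(KT)$ arcs, in which row $s$ reaches column $t$ exactly if $(s,t)\in E^\circ$, and always at cost $c_{st}$. Keep the edges at row 0 and at column $T+1$.

Fix a piece $\mathrm{CU}(L)=\alpha+\beta L$. The remaining edges whose offline time lies in this piece join column $t$ to an interval $[p_t..q_t]$ of rows. Ignoring empty intervals, both endpoints are non-decreasing in $t$. Take the first ungrouped column $t$, put $m=q_t$, group all ungrouped columns $t'$ with $p_{t'}\le m$, and repeat. All intervals of a group contain its value $m$.

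For each group, make a copy of every row in its intervals and add an arc from the row to its copy. Chain the copies up to $m$ in decreasing order and the copies above $m$ in increasing order. Add an arc to column $t$ from the copy of $p_t$, and from the copy of $q_t$ if $q_t>m$. Then exactly the rows $[p_t..q_t]$ reach column $t$. Charge $-\beta L(0,s+1)$ on leaving row $s$ and $\alpha+\beta L(0,t)$ on entering column $t$. Each path then costs $c_{st}$.

If $m_1<m_2<\dots$ are the chosen values, the intervals of group $j$ lie in $(m_{j-1},m_{j+1}]$, with missing bounds omitted. So each row is copied at most twice per piece. ∎

## 9 Conclusion

Binary trees index the facets of the convex hull of the summed start-up costs for every start-up cost function. Concavity gives a closed form for the coefficients and linear-time separation. The description persists under minimum downtimes, and under minimum uptimes for subadditive costs or in the presence of start-up indicators.

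One case is left without a facet description: a minimum uptime together with non-subadditive costs, in the state variables alone. Proposition 11 shows that inequalities of a different kind occur there. We have not tested the computational effect of the GBTIs or of the formulation in Proposition 16.
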